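\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\maxload}{L_{max}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{\mathrm{ad}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Load-Balancing with Boxes in High Dimension:\\
The Best Polynomial-Time Ratio Is $(\frac12+o(1))\,d$ unless P $=$ NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A workload located in a $d$-dimensional space is commonly distributed by
giving one box of a load array to each processor. Polynomial algorithms
have long been known that come within a factor $d/2+O(1)$ of the optimal
maximum load, while the best published hardness factor is $4/3$. We close
this gap asymptotically. For an absolute constant $c>0$ and every
sufficiently large fixed $d$, the problem is NP-hard to approximate
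within $d/2-O(d^{1-c})$, even on arrays of zeros and ones. For such $d$,
minimizing the number of boxes under a bound on the load is NP-hard to
approximate within $2d-O(d^{1-c})$, which is also asymptotically tight.
Between these two problems, we consider algorithms that may use $\alpha$
times as many processors as the optimum, for an integer
$1\le\alpha<2d$. Unless P $=$ NP, their best ratio in polynomial time is
$(1+o(1))\frac{(2d+\alpha)^2}{8d\alpha}$ as $d$ grows. Jagged partitions
attain all three bounds up to lower order terms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many parallel applications each task has a position, and a task
exchanges data mostly with the tasks around it. The work can then be
described by an array of loads, and it is convenient to give each
processor one axis-parallel box of this array. The running time of the
application is governed by the most loaded box. The same problem appears
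when a table with $d$ attributes is split into ranges or summarized by a
histogram~\cite{Khanna98}.

Finding the best partition into boxes is NP-hard already in the
plane~\cite{Khanna98}. Saule, Ba\c{s} and
\c{C}ataly\"urek~\cite{Saule11} therefore study a sequence of richer and
richer classes of partitions: rectilinear, $P\times Q$-way jagged,
$m$-way jagged, hierarchical, and those generated by a fixed recursive
pattern. They show that the best partition in each of the last three
classes can be computed in polynomial time. In their conclusion they
observe that the algorithms extend to more dimensions, and they expect
the guarantees to deteriorate there.

The known guarantees do deteriorate. Smith and Suri~\cite{Smith00}
obtained the ratio $\frac{d+3}{2}$. It was improved by
Sharp~\cite{Sharp99} and then by Paluch~\cite{Paluch06}, who reached
$\frac{d+2}{2}$. These analyses compare the solution with the average
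load and the largest entry, and Paluch's ratio is tight for that
comparison. This leaves room for a much better ratio against the true
optimum, for instance through the dynamic programs of~\cite{Saule11}.
Indeed, the published hardness factors are only $5/4$~\cite{Khanna98}
and $4/3$~\cite{Gluch17}, both proved in the plane. The situation is
similar when the load is bounded and the number of boxes is minimized.
Berman et al.~\cite{Berman01} give a $(2d-1)$-approximation, and we know
of no earlier hardness factor that grows with $d$.

In this work we show that the loss is unavoidable, including its leading
constant. Let
\[
  \rho_d(\alpha)=\frac{(2d+\alpha)^2}{8d\alpha}
  =1+\frac{(2d-\alpha)^2}{8d\alpha}.
\]
Our contributions are listed below. The hardness results hold for every
sufficiently large fixed $d$, and $c>0$ is an absolute constant.
\begin{itemize}
\item Given a $0/1$ array and a number $m$, it is NP-hard to tell whether
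  $m$ boxes can achieve maximum load $2$, or cannot achieve less than
  $d-O(d^{1-c})$ (Theorem~\ref{th:load}).
\item The least number of boxes of bounded load is NP-hard to
  approximate within $2d-O(d^{1-c})$ (Theorem~\ref{th:count}).
\item For every integer $1\le\alpha<2d$, it is NP-hard to find a
  partition into $\alpha m$ boxes whose maximum load is within
  $(1-O(d^{-c}))\rho_d(\alpha)$ of the optimum for $m$ boxes
  (Theorem~\ref{th:tradeoff}).
\item A polynomial heuristic that only builds jagged partitions achieves
  $(1+O(d^{-1/4}))\rho_d(\alpha)$ with $\alpha m$ boxes, for all
  $1\le\alpha\le 2d$ (Theorem~\ref{th:merge}).
\end{itemize}
Consequently, unless P $=$ NP, no class of partitions that can be
optimized in polynomial time improves on the worst case ratio of jagged
partitions by more than a factor $1+o(1)$. The results are asymptotic in
$d$. They give no new bound in two or three dimensions.

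Section~\ref{sec:model} defines the problems and recalls the one
hardness theorem that we use. Section~\ref{sec:jagged} analyzes the
jagged heuristics. The reduction occupies Section~\ref{sec:arbitrary},
and the hardness results are derived from it in
Section~\ref{sec:thresholds}. Earlier techniques are credited where they
are used. Section~\ref{sec:ccl} discusses what remains open.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{Problem Definition}

We write $[n]=\{1,\dots,n\}$. The input is an array $A$ of non-negative
integers indexed by the \emph{cells} of $[n_1]\times\dots\times[n_d]$.
The dimension $d$ is fixed and all the entries are listed. A \emph{box}
is a product of $d$ intervals, called its \emph{ranges}. Its \emph{load}
is the sum of its entries, and $W>0$ denotes the load of the whole
array. A \emph{partition} always means a partition of the cells into
boxes.

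Let $\maxload^*(m)$ be the smallest maximum load of a partition into at
most $m$ boxes. For $L$ at least the largest entry, let $m^*(L)$ be the
smallest number of boxes in a partition of maximum load at most $L$.
These two problems are known as RTILE and DRTILE. Clearly
$\maxload^*(m)$ is at least $W/m$ and at least the largest entry, and
$m^*(L)\ge W/L$. Padding the array with zeros changes neither optimum,
so all results also hold when $n_1=\dots=n_d$.

A partition is \emph{jagged} if it is obtained by cutting the first
dimension into intervals, cutting each resulting stripe along the second
dimension, and so on. Different stripes may receive different numbers of
boxes. These are the $m$-way jagged partitions of~\cite{Saule11} in
dimension $d$; see also~\cite{Deveci16}.
Table~\ref{tab:summary} summarizes the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Objective & Polynomial-time ratio & NP-hard ratio (large fixed $d$)\\
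\hline\hline
Load, $m$ boxes & $(d+2)/2$ \cite{Paluch06}
  & $d/2-O(d^{1-c})$ [$\star$]\\
\hline
Load, $\alpha m$ boxes & $(1+O(d^{-1/4}))\rho_d(\alpha)$ [$\star$]
  & $(1-O(d^{-c}))\rho_d(\alpha)$ [$\star$]\\
\hline
Number of boxes & $2d-1$ \cite{Berman01}
  & $2d-O(d^{1-c})$ [$\star$]\\
\hline
\end{tabular}
\caption{Upper and lower bounds, for integers $1\le\alpha<2d$. A
  [$\star$] marks a bound proved here.}
\label{tab:summary}
\end{table}

\subsection{Label Cover}
\label{sec:lc}

An instance of Label Cover with parameters $\delta$ and $C$ is a simple
bipartite graph $(V,E)$ whose degrees all lie between $1/\delta$ and
$C$. Each edge comes with exactly $C$ \emph{allowed pairs} of labels
from $[C]$ for its two ends. We number these pairs
$\sigma=0,\dots,C-1$. A labeling of $V$ satisfies an edge if it gives
the edge an allowed pair. Notice that $|V|\le2\delta|E|$ and
$C\ge1/\delta$.

We use the following consequence of the PCP theorem~\cite{Arora98} and
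of parallel repetition~\cite{Raz98}, applied to the regular formulas
of Feige~\cite{Feige98}. \emph{For every $\delta\in(0,\frac12]$ there is
$C=\delta^{-O(1)}$ such that it is NP-hard to distinguish instances in
which some labeling satisfies all edges from instances in which every
labeling satisfies at most $\delta|E|$ edges.} We call these instances
\emph{positive} and \emph{negative}, respectively.

\section{Jagged Partitions}
\label{sec:jagged}

Cutting one dimension after another is the basis of the earlier
approximation algorithms~\cite{Khanna98,Smith00,Sharp99,Berman01}. We
first give a plain version of this method. We then show how to trade
boxes for load by omitting some of its cuts.

\subsection{Slicing}

The heuristic {\tt JAG-SLICE} takes a threshold $H$ that is at least the
largest entry. If $W\le H$ it returns a single box, so assume $W>H$. A
\emph{slice} of level $j$ is obtained by fixing the first $j$
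coordinates, and it is \emph{heavy} if its load exceeds $H$. The heavy
slices form a tree under inclusion, and their levels are at most $d-1$.
The leaves are disjoint, so their number $f$ is less than $W/H$.

A heavy slice of level $j$ is a sequence of slices of level $j+1$. A
\emph{gap} is a maximal run of non-heavy slices in this sequence. The
gaps partition the array. {\tt JAG-SLICE} cuts each gap greedily, along
dimension $j+1$, into boxes of load at most $H$. The result is jagged.

A gap is \emph{lateral} if its heavy slice has exactly one heavy child.
There are at most $2(d-1)$ lateral gaps along a path from the root to a
leaf.

\begin{lemma}
\label{lem:slice}
If $W>H$, the number of boxes of {\tt JAG-SLICE} exceeds the number of
lateral gaps by at most $6W/H$.
\end{lemma}

\begin{proof}
Two consecutive boxes in a gap have total load more than $H$, so a gap
of load $x$ yields at most $1+2x/H$ boxes. A leaf has one gap. A slice
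with $q\ge2$ heavy children has at most $q+1\le3(q-1)$ gaps, and the
numbers $q-1$ sum to $f-1$. Hence at most $4f\le4W/H$ gaps are not
lateral.
\end{proof}

We obtain a slightly weaker form of the bound of~\cite{Berman01}.

\begin{theorem}
\label{th:slice}
With $H=L$, {\tt JAG-SLICE} returns at most $(2d+4)\,m^*(L)$ boxes, each
of load at most $L$.
\end{theorem}

\begin{proof}
If $W>L$, Lemma~\ref{lem:slice} gives at most
$2(d-1)f+6W/L\le(2d+4)W/L$ boxes.
\end{proof}

\subsection{Merging Light Gaps}

A lateral gap can be \emph{merged} with the heavy child next to it. The
interval of the child is widened to include the gap, and all the cuts
made inside the child are extended across the gap. The partition remains
jagged. A box obtained in this way lies in the union of an original box
and of the gaps merged along one path from the root. The heuristic
{\tt JAG-MERGE} selects the gaps to merge by the rule given in the next
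proof.

\begin{theorem}
\label{th:merge}
For $1\le\alpha\le2d$, one can compute in polynomial time a jagged
partition into at most $\alpha m$ boxes whose maximum load is at most
$(1+O(d^{-1/4}))\,\rho_d(\alpha)\,\maxload^*(m)$.
\end{theorem}

\begin{proof}
Scale the loads so that the larger of $W/m$ and the largest entry is
$1$. Then $\maxload^*(m)\ge1$. Put $\gamma=\alpha/(1+10d^{-1/4})$,
$H=\max(1,d^{3/4}/\gamma)$ and $Q=\lceil\sqrt d\,\rceil$, and run
{\tt JAG-SLICE}. Suppose first that $W>H$. Give a lateral gap of load
$x$ the \emph{rank}
\[
  j=\min\Bigl(Q,\ \Bigl\lceil Q\Bigl(\gamma x+\frac{\gamma}{2d}\Bigr)
  \Bigr\rceil\Bigr).
\]
Along every path from the root, number the lateral gaps of rank $j$ as
$1,2,\dots$, taking the left gap of a slice before the right one. Keep
gap number $i$ if $\lceil ij/Q\rceil>\lceil(i-1)j/Q\rceil$, and merge it
otherwise.

Among $n$ consecutively numbered gaps of rank $j$, at most $nj/Q+1$ are
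kept. The tree is a disjoint union of $f$ downward paths. Let $X$ be the
total load of the lateral gaps. Each leaf has load more than $1$, so
$X+f\le W$. The number of kept lateral gaps is therefore at most
\[
  \gamma X+2df\Bigl(\frac{\gamma}{2d}+\frac1Q\Bigr)+fQ
  \le\gamma W+4\sqrt d\,f .
\]
Each merge removes at least one box. By Lemma~\ref{lem:slice}, at most
$\gamma W+10\sqrt d\,W/H\le\alpha W\le\alpha m$ boxes remain.

If a path from the root has $n$ gaps of rank $j$, at most $n(1-j/Q)$ of
them are merged. A merged gap has $j<Q$, so its load is at most
$(j/Q-\gamma/2d)/\gamma$. The load merged along the path is thus at most
\[
  \frac{2d}{\gamma}\,\max_{z}\,(1-z)\Bigl(z-\frac{\gamma}{2d}\Bigr)
  =\rho_d(\gamma)-1 .
\]
Every box has load at most $H+\rho_d(\gamma)-1$, and this also holds for
the single box returned when $W\le H$. Since
$\rho_d(\gamma)\ge d/(2\gamma)$, this bound is at most
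$(1+2d^{-1/4})\rho_d(\gamma)$. Finally,
$\rho_d(\gamma)\le(1+10d^{-1/4})\rho_d(\alpha)$.
\end{proof}

\section{Arbitrary Partitions}
\label{sec:arbitrary}

\subsection{Stars}

A \emph{star} consists of a cell, its \emph{center}, and some of the
$2d$ cells adjacent to it, its \emph{arms}. Each arm differs from the
center by $\pm1$ in one dimension, called the dimension of the arm.
Cross-shaped loads are a familiar way to separate the optimum from the
average load; see for instance~\cite{Ghosal20}. In a given partition, an
arm is \emph{detached} if its box does not contain its center. Two facts
will be used repeatedly. The box of a detached arm does not contain the
coordinate of the center in the dimension of the arm. A box that
contains two arms of a star contains its center.

Detaching all the arms of one star costs up to $2d$ boxes. If several
stars agree in almost all their coordinates, the same boxes can serve
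all of them. These boxes are long and thin, and the rest of the array
must be partitioned around them. Rods in several directions are known to
force a superlinear number of boxes~\cite{Paterson92}. We use this
effect to express the constraints of Label Cover.

Each edge is represented by many stars, which can be grouped into rods
in one way for each allowed pair. The rods of all the edges at a vertex
pass through a common region. If these edges agree on the label of the
vertex, their rods are all thin in many common dimensions, and the
region can be partitioned cheaply. Conversely, in a partition with few
boxes, most of the region lies in large boxes. The shape of a large box
determines a label, and the box blocks most of the rods that disagree
with this label.

\subsection{Parameters}

Fix $\varepsilon\in(0,\frac12]$ and an integer $s\ge2$. Let
$\delta=\varepsilon/64$, and take a Label Cover instance with parameters
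$\delta$ and $C$ as in Section~\ref{sec:lc}.

\paragraph{Blocks and classes.}
Color the vertices greedily with $C^2+1$ colors so that vertices at
distance one or two have different colors. A \emph{block} is a pair
(color, label), so there are $K=C(C^2+1)$ blocks. An allowed pair
$\sigma$ of an edge $e$ determines a set $J(e,\sigma)$ of two blocks:
for each end of $e$, take its color and the label that $\sigma$ gives
it. Put
\[
  h=\lceil1/\delta\rceil,\qquad w=\lceil2K\ln(1/\delta)\rceil,\qquad
  \ell=wh,\qquad k=K\ell .
\]
A \emph{class} is a triple $(j,q,q')$, where $j$ is a block, $q\in[w]$
and $q'\in[h]$. There are $k$ classes, $\ell$ in each block. A
\emph{type} is a vector $\tau\in[h]^w$. It selects the set $S_\tau$ of
the $k/h$ classes of the form $(j,q,\tau_q)$.

\paragraph{Addresses.}
The next device is in the spirit of the separation dimension of a
graph~\cite{Alon15}. Color the edges greedily with $2C^2$ colors so that
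two edges have different colors whenever they meet or are joined by a
third edge. We use one \emph{address dimension} for each ordered pair
$a$ of edge colors, so $k'=4C^4$ in all. Consider the graph on $V$
formed by the edges whose color occurs in $a$. Number its components,
and let $\ad_a(v)\in[|V|]$ be the number of the component of $v$.

We say that $a$ is \emph{tight} for $e$ if the color of $e$ occurs in
$a$, and \emph{loose} for $e$ otherwise. In the tight case both ends of
$e$ have the same address, denoted $\ad_a(e)$. The graph of $a$ has
degrees at most two, no triangle and no path of three edges. So its
components have at most two edges, and
\begin{equation}
\label{eq:sep}
\text{any two disjoint edges have different addresses in a dimension
that is tight for both.}
\end{equation}

\paragraph{Dimensions.}
We assume $d\ge(k+k')/\delta$. There is an absolute constant
$c\in(0,1]$ such that this holds whenever $d\ge\varepsilon^{-1/c}$.
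Besides the address dimensions, the array has
$p=\lfloor(d-k')/k\rfloor$ dimensions for each class. The remaining
dimensions have length one and are ignored.

\paragraph{Sizes.}
Let $M=2K(2k+1)$, $T=(M+1)^k$ and $\Lambda=2(k+k')s^C$, and let $b$ be
the least prime larger than $T+1$. These are constants. The numbers
\[
  n_{\rm ad}=\bigl((\Lambda+s^C)(|V|+1)\bigr)^{k'},\qquad
  R=\bigl\lceil2(3s^C)^d\,n_{\rm ad}/\delta\bigr\rceil,\qquad
  n_{\rm sh}=|E|\,h^w\Lambda^{k+k'}s^CR
\]
are polynomial in the size of the instance. For a positive integer
$\eta$ put
\[
  \theta=2^{T+1}\eta,\qquad r=M\theta,\qquad D=\ell r,\qquad
  \Gamma=2^{C+1}(2d)^2(3br)^{2k},
\]
and take the least $\eta$ such that
\begin{equation}
\label{eq:eta}
  k\,\Gamma\,n_{\rm sh}\le\delta\,b^{\eta}.
\end{equation}
Since $\Gamma$ is a polynomial in $\eta$, we have $\eta=O(\log|V|)$.
Hence $b^D$ is polynomial in $|V|$.

\subsection{A Well Spread Set of Points}

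The positions of the stars come from a polynomial net of the kind
introduced by Faure~\cite{Faure82}. Identify $\F_b$ with the digits
$0,\dots,b-1$, and identify the classes with distinct elements of
$\F_b$. A \emph{word} is a string of $r$ digits, and words are ordered
lexicographically. Let $Y$ be the space of polynomials over $\F_b$ of
degree less than $D$. We call its elements \emph{points}. For a point
$y$ and a class $i$, the word $y_i$ lists the first $r$ coefficients of
$y$ in powers of $X-i$.

A \emph{shape} is a vector $u$ with one entry $u_i\in\{0,\dots,r\}$ for
each class, and $|u|=\sum_iu_i$. A \emph{$u$-cylinder} is the set of
points $y$ obtained by prescribing the first $u_i$ digits of every
$y_i$. This prescribes $y$ modulo $\prod_i(X-i)^{u_i}$. By the Chinese
remainder theorem, if $|u|\le D$, every prescription gives a coset of
the same subspace of dimension $D-|u|$. If $|u|\ge D$, a cylinder has at
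most one point. In particular, any $\ell$ of its words determine a
point.

Put $\xi=b^{-\eta}|Y|$. From \eqref{eq:eta} and $\theta\ge2\eta$ we get
\begin{equation}
\label{eq:small}
  \Gamma\,k\,b^{-\theta}|Y|\le\delta\xi .
\end{equation}

The first lemma finds pairs of points in a prescribed relative position.
Let $u$ be a shape, $Q$ a non-empty set of classes and
$\omega\in\{-1,1\}^Q$. Let $u^+$ be obtained from $u$ by adding $\theta$
to the entries in $Q$, and suppose that $u^+$ is a shape. We say that
$z$ \emph{dominates} $y$ for $(u,Q,\omega)$ if they lie in the same
$u$-cylinder and, for each $i\in Q$, the prefix of length $u_i^+$ of
$z_i$ is strictly larger (if $\omega_i=1$) or strictly smaller (if
$\omega_i=-1$) than that of $y_i$.

\begin{lemma}
\label{lem:dom}
If $|u^+|\le D$ and $Z\subseteq Y$, then at most $kb^{-\theta}|Y|$
points of $Z$ are dominated by no point of $Z$.
\end{lemma}

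\begin{proof}
Each $u$-cylinder splits into $u^+$-cylinders of equal size, which form
a grid of dimension $|Q|$ and side $b^\theta$. This grid is covered by
at most $|Q|\,b^{\theta(|Q|-1)}$ lines of direction $\omega$. On each
line, only the last cylinder that meets $Z$ can contain undominated
points of $Z$.
\end{proof}

A shape is \emph{coarse} if all its entries are multiples of $\theta$.
There are $T$ coarse shapes. A subset of $Y$ is \emph{thick} if it is a
union of cylinders of coarse shapes $u$ with $|u|\le D-\theta$. The
shapes may differ from one cylinder to another. The set $Y$ itself is
thick.

We need many disjoint subsets of $Y$ that sample thick sets accurately.
Identify $Y$, as a vector space, with the field of order $b^D$. This
field can be constructed by exhaustive search in time polynomial in
$|Y|$. For $\beta\in\F_b^\eta$, let $Y_\beta$ be the set of points $y$
such that the first $\eta$ coordinates of the field element $y^{T+1}$
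form $\beta$. The next proof uses the Cauchy--Schwarz argument of Babai,
Nisan and Szegedy~\cite{Babai92}.

\begin{lemma}
\label{lem:sample}
If $U$ is an intersection of $C$ thick sets, then
$\bigl||U\cap Y_\beta|-b^{-\eta}|U|\bigr|\le\delta\xi$ for every
$\beta$. In particular, $\bigl||Y_\beta|-\xi\bigr|\le\delta\xi$.
\end{lemma}

\begin{proof}
List the subspaces that correspond to the coarse shapes with
$|u|\le D-\theta$ as $G_1,\dots,G_T$, with repetitions if needed. Each
has dimension at least $\theta$. The indicator of a thick set has the
form $1-\prod_j\phi_j$, where $\phi_j$ takes values in $\{0,1\}$ and is
invariant under translation by $G_j$. So the indicator of $U$ is a
signed sum of $2^C$ products $\prod_j\phi_j$ of this kind.

Let $\zeta$ be a primitive complex $b$-th root of unity. By Fourier
expansion, $1_{Y_\beta}-b^{-\eta}$ is a linear combination of functions
$\psi(y)=\zeta^{f(y^{T+1})}$, where $f$ is a non-zero linear form. The
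absolute values of the coefficients sum to less than $1$. It is
therefore enough to bound $|\E_y\,\psi(y)\prod_j\phi_j(y)|$.

If $|\phi|\le1$ and $\phi$ is invariant under a subspace $G$, then every
function $\Psi$ satisfies
\[
  |\E_y\,\phi(y)\Psi(y)|^2\le\E_y\,|\E_{g\in G}\Psi(y+g)|^2
  =\E_{g\in G}\,\E_y\,\Psi(y+g)\overline{\Psi(y)} .
\]
We apply this for $G_1,\dots,G_T$ in turn, and use Jensen's inequality
between the steps. Each step removes one factor $\phi_j$ and preserves
the invariance of the others. Writing $\partial_gP(y)=P(y+g)-P(y)$, we
obtain
\[
  \Bigl|\E_y\,\psi(y)\prod_j\phi_j(y)\Bigr|^{2^T}\le
  \E_{g_1\in G_1,\dots,g_T\in G_T}\,
  \Bigl|\E_y\,\zeta^{f(\partial_{g_1}\cdots\partial_{g_T}y^{T+1})}\Bigr| .
\]
The iterated difference equals $(T+1)!\,g_1\cdots g_T\,y$ plus a term
that does not depend on $y$. As $b>T+1$, the inner mean vanishes unless
some $g_j$ is zero. The right side is thus at most $Tb^{-\theta}$, whose
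$2^T$-th root is at most $2b^{-2\eta}$. The total error is at most
$2^{C+1}b^{-2\eta}|Y|$, which is at most $\delta\xi$ by \eqref{eq:eta}.
\end{proof}

\subsection{The Array}

In a dimension that belongs to a class, a coordinate is a quadruple
\[
  (\text{sector},\ \text{word},\ \text{layer},\ \text{offset})
  \in[\Lambda+s^C]\times\F_b^r\times[R]\times\{-1,0,1\}.
\]
In an address dimension, a coordinate is a pair
$(\text{sector},\ \text{address})\in[\Lambda+s^C]\times\{0,\dots,|V|\}$.
Both kinds of coordinates are ordered lexicographically. The array has
polynomial size.

For an edge $e$, a type $\tau$ and an allowed pair $\sigma$, the
\emph{free set} $F(e,\tau,\sigma)$ consists of the classes of $S_\tau$
whose block is not in $J(e,\sigma)$, together with the address
dimensions that are loose for $e$. A dimension is free if it, or its
class, belongs to this set.

A \emph{bundle} is a triple $(e,\tau,\mu)$, where
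$\mu\in[\Lambda]^{k+k'}$ has one entry for each class and for each
address dimension. By \eqref{eq:eta} we can assign distinct vectors
$\beta\in\F_b^\eta$ to the bundles. We create a star $(y,g,\lambda)$ for
every bundle $(e,\tau,\mu)$, every point $y$ of its set $Y_\beta$, every
$g\in\{0,\dots,s^C-1\}$ and every $\lambda\in[R]$. The point $y$
determines the bundle.

Write $g=\sum_\sigma g_\sigma s^\sigma$ in base $s$. The sector of the
star in a class or address dimension $i$ is
\begin{equation}
\label{eq:sector}
  \nu_i=\mu_i+\sum_{\sigma:\ i\in F(e,\tau,\sigma)}g_\sigma s^\sigma .
\end{equation}
Its center has the following coordinates:
\begin{itemize}
\item $(\nu_i,y_i,\lambda,0)$ in each of the $p$ dimensions of class $i$;
\item $(\nu_a,\ad_a(e))$ in an address dimension $a$ that is tight for $e$;
\item $(\nu_a,0)=(\mu_a+g,0)$ in an address dimension $a$ that is loose
  for $e$.
\end{itemize}
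Its arms are obtained by changing the offset to $1$ or $-1$ in one
dimension of a class outside $S_\tau$. The center determines
$(y,g,\lambda)$, so the stars are pairwise disjoint. Each has
$t=2pk(1-1/h)$ arms. Since $pk\ge d-k-k'\ge(1-\delta)d$, we have
$(2-\varepsilon)d\le t\le2d$.

A \emph{sheet} is the set of stars with a given bundle, $g$ and
$\lambda$. These stars have the same sectors, addresses and layer. There
are $n_{\rm sh}$ sheets. By Lemma~\ref{lem:sample}, the number $N$ of
stars satisfies
\begin{equation}
\label{eq:N}
  (1-\delta)\,n_{\rm sh}\,\xi\le N\le(1+\delta)\,n_{\rm sh}\,\xi .
\end{equation}

\subsection{Positive Instances}

\begin{lemma}
\label{lem:yes}
If the instance is positive, there is a partition into at most
$(1+\varepsilon+t/s)N$ boxes in which each box contains either one
center and no arm, or no center and at most $s$ arms.
\end{lemma}

\begin{proof}
Let $\sigma_e$ be the pair that a satisfying labeling gives to $e$. The
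\emph{tube} of a star in the bundle $(e,\tau,\mu)$ is the box defined by
fixing, in every dimension that is not free for $F(e,\tau,\sigma_e)$,
the sector and the word or address of the star. The tube contains the
star.

Tubes of stars with the same point have the same free dimensions, so
they are equal or disjoint. For any two tubes, at least
$k(1-2/h)\ge\ell$ classes are free in neither. So tubes of stars with
different points are disjoint. Each tube contains a star in every layer,
and hence there are at most $N/R$ tubes.

We first partition a tube. Cut it into its $R$ layers, along one
dimension that carries arms. Suppose a layer contains $n$ stars. By
\eqref{eq:sector}, changing the digit $g_{\sigma_e}$ does not change the
tube, so $s$ divides $n$. The $n$ centers agree in all the dimensions
that carry arms. Take these dimensions in turn, and each time cut off
the parts of the remaining box below and above the common coordinate.
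This gives $t$ boxes that contain one arm of each star, and one box that
contains the centers. The stars have distinct coordinates in a loose
address dimension. Cutting along it, we obtain $tn/s$ boxes with $s$
arms and $n$ boxes with one center. All the tubes together use
$(1+t/s)N$ boxes.

It remains to partition the empty space outside the tubes. Fix the
coordinates in all the address dimensions, which can be done in
$n_{\rm ad}$ ways. By \eqref{eq:sep}, the edges of the tubes that meet
the resulting subarray intersect pairwise. The graph is bipartite, so
they have a common vertex $v$. (If there is no such tube, one box
suffices.) Let $j$ be the block formed by the color and the label of
$v$. No class of $j$ is free in any of these tubes.

Choose one dimension from each of the $\ell$ classes of $j$. In each of
these dimensions, the ranges of two tubes are equal or disjoint. Cut the
subarray along these dimensions in turn, cutting each current box on
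both sides of the tubes that meet it. This produces at most $2\ell N/R+1$
boxes, and at most $N/R$ of them meet a tube. The tubes that meet one
such box share $\ell$ words. So they have the same point, and there are
at most $s^C$ of them. Cutting this box along all their faces produces
at most $(2s^C+1)^d$ boxes, each inside a tube or disjoint from all
tubes. We keep the boxes that lie outside the tubes. Over all subarrays
there are at most $n_{\rm ad}\cdot2(3s^C)^dN/R\le\delta N$ of them.
\end{proof}

\subsection{Negative Instances}

Fix any partition into at most $2dN$ boxes. Let $x$ be a detached arm of
a star $(y,g,\lambda)$, and let $i$ be the class of its dimension. A
\emph{partner} of $x$ is another star $(y',g',\lambda')$ that has an arm
in the box of $x$. We call $x$
\begin{itemize}
\item \emph{oblique} if the center of some partner differs from the
  center of $x$ in class $i$;
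\item \emph{foreign} if some partner has $y'\ne y$ and $y'_i=y_i$;
\item \emph{linked} if some partner has $y'=y$, $\lambda'=\lambda$ and
  $g'>g$.
\end{itemize}
A box contains at most one detached arm that is of none of these kinds.
Indeed, two such arms would belong to different stars. As the arms are
neither oblique nor foreign, these stars would have the same layer and
the same point. Then the arm with the smaller $g$ would be linked.

We bound the three kinds separately. Only the last bound depends on the
instance being negative.

\begin{lemma}
\label{lem:oblique}
A star has at most $2k$ oblique arms.
\end{lemma}

\begin{proof}
Suppose that two oblique arms $x,x'$ of a star have the same class $i$
and the same offset, say $1$. In the dimension of $x$, the box of $x$
lies entirely above the center. So the partner that makes $x$ oblique
has a larger triple (sector, word, layer) in class $i$. This triple is
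the same in all the dimensions of the class. Hence the box of $x$
contains the cell obtained from the center by setting the offset to $1$
in the dimensions of both $x$ and $x'$. By symmetry, so does the box of
$x'$. One box thus contains both arms, and hence the center, a
contradiction.
\end{proof}

\begin{lemma}
\label{lem:foreign}
In each sheet, at most $\delta\xi$ stars have foreign arms in $4\ell$ or
more classes.
\end{lemma}

\begin{proof}
Consider such a star, with point $y$. Choose $4\ell$ foreign arms in
distinct classes, and for each of them a partner that makes it foreign.
For one of these arms, whose partner has point $y'$, let $\pi_i$ be the
length of the longest common prefix of $y_i$ and $y'_i$. Let
$\omega_i\in\{-1,0,1\}$ record whether the pair (sector, word) of the
partner in class $i$ is smaller than, equal to or larger than that of
the star.

Since $y'\ne y$, we have $|\pi|<D$. So fewer than $2\ell$ classes have
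$\pi_i>r/2$, and the class of the arm is one of them. As
$\binom{4\ell}{2}>4\ell(2\ell-2)$, there are two chosen arms, with
classes $i_0,i_1$ and data $(\pi,\omega)$, $(\pi',\omega')$, such that
\[
  \pi_{i_0}=\pi'_{i_1}=r,\qquad \pi'_{i_0}\le r/2,\qquad
  \pi_{i_1}\le r/2 .
\]
The \emph{pattern} of the star consists of the dimensions and offsets of
these two arms, together with $\pi,\omega,\pi',\omega'$. There are at
most $\Gamma$ patterns. Let $Z$ be the set of points of the stars in the
sheet with a given pattern. By \eqref{eq:small}, it is enough to show
$|Z|\le kb^{-\theta}|Y|$.

Let $Q=\{i:\min(\pi_i,\pi'_i)<r-\theta\}$. It contains $i_0$ and $i_1$.
Put $u_i=\min(\pi_i,\pi'_i)+1$ for $i\in Q$ and $u_i=r$ otherwise. Then
$u^+$ is a shape, and
\[
  |u^+|\le\sum_i\min(\pi_i,\pi'_i)+2k\theta\le|\pi|-r/2+2k\theta\le D .
\]
Give $i\in Q$ the sign $\omega_i$ if $\pi_i\le\pi'_i$, and the sign
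$-\omega'_i$ otherwise. These signs are not zero. By
Lemma~\ref{lem:dom}, it is enough to show that no $z\in Z$ dominates a
point $y\in Z$ for $u$, $Q$ and these signs.

Suppose that $z$ dominates $y$. Let $x$ be the first arm of the pattern
in the star of $y$, and $x'$ the second arm of the pattern in the star
of $z$. Let $B$ and $B'$ be their boxes. We compare the ranges of $B$
and $B'$.

If $i\in Q$ and $\pi_i\le\pi'_i$, then $z_i$ shares its first $\pi_i+1$
digits with $y_i$ and lies on the side $\omega_i$ of $y_i$. So
$(\nu_i,z_i)$ lies strictly between $(\nu_i,y_i)$ and the pair (sector,
word) of the partner of $x$. In each dimension of class $i$, the range
of $B$ therefore contains all the coordinates that begin with
$(\nu_i,z_i)$, including that of $x'$. If $i\in Q$ and $\pi'_i<\pi_i$,
the same argument shows that the range of $B'$ contains all the
coordinates that begin with $(\nu_i,y_i)$, including that of $x$. In
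every other dimension, $x$ and $x'$ have the same coordinate.

Hence $B$ and $B'$ intersect, and $B=B'$. The class $i_0$ falls under
the second case. So the range of $B$ in the dimension of $x$ contains
the coordinate of the center of $x$. This is impossible, since $x$ is
detached.
\end{proof}

\begin{lemma}
\label{lem:linked}
If the instance is negative, at most $22\,\delta\,n_{\rm sh}\,\xi$ stars
have linked arms in more than $2\ell C$ classes.
\end{lemma}

\begin{proof}
Consider a linked arm and a partner that makes it linked. Let $\sigma$
be the most significant position in which $g'$ and $g$ differ, and call
the arm a \emph{$\sigma$-arm}. We have $g'_\sigma>g_\sigma$, and the
less significant digits change \eqref{eq:sector} by less than
$s^\sigma$. So the partner has a larger sector in every dimension that
is free for $F(e,\tau,\sigma)$. It follows that
\begin{equation}
\label{eq:long}
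\begin{minipage}{0.84\linewidth}
in each of these dimensions, the range of the box of a $\sigma$-arm
contains the coordinate of the center and all larger coordinates of the
same sector.
\end{minipage}
\end{equation}

A \emph{frame} is a pair $(\nu,\lambda)$ formed by a vector of sectors
and a layer. Every sheet lies in one frame. We fix a frame until the
last step of the proof.

\medskip\noindent\emph{Step 1: most probes lie in large boxes.}
Let $v$ be a vertex, and let $(z_i)$ be any tuple with one word for each
class. The \emph{probe} of this tuple at $v$ is the cell with
coordinates $(\nu_i,z_i,\lambda,0)$ in the dimensions of class $i$, and
$(\nu_a,\ad_a(v))$ in each address dimension $a$.

The tuples whose probe at $v$ lies in a given box form a product of $k$
intervals of words. An interval of words is a disjoint union of at most
$2br$ sets, each defined by a prefix. So the product splits into at most
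$(2br)^k$ pieces, each defined by one prefix per class. A piece whose
shape $u$ has $|u|\ge D$ contains the tuple of at most one point. Call a
point \emph{good for $v$} if the piece that contains its tuple has
$|u|<D$. By \eqref{eq:N} and \eqref{eq:eta}, the number of points that
are not good for $v$ is at most $2dN(2br)^k\le\delta|Y|$.

Let $z$ be good for $v$. Round the entries of the shape of its piece up
to multiples of $\theta$. If their sum is still less than $D$, increase
entries in steps of $\theta$ until it equals $D$. We obtain a coarse
shape $u(v,z)$ with $D\le|u(v,z)|\le D+k\theta$ such that
\begin{equation}
\label{eq:onebox}
\begin{minipage}{0.84\linewidth}
all tuples that share their prefixes of shape $u(v,z)$ with $z$ have
their probes at $v$ in one box.
\end{minipage}
\end{equation}

Let $j(v,z)$ be a block whose classes have the largest total in
$u=u(v,z)$. This total is at least $\ell r/K$. So at least $\ell/(2K)$
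classes of the block satisfy $u_i\ge r/(2K)=(2k+1)\theta$. We call them
the \emph{deep} classes of $(v,z)$. For a uniformly random type, the
entries $\tau_q$ are independent, and $S_\tau$ misses all the deep
classes with probability at most
\begin{equation}
\label{eq:miss}
  \exp\bigl(-\ell/(2Kh)\bigr)=\exp\bigl(-w/(2K)\bigr)\le\delta .
\end{equation}

\medskip\noindent\emph{Step 2: large boxes block linked arms.}
Fix $e$, $\tau$ and $\sigma$, and let $Q$ be the set of classes in
$F(e,\tau,\sigma)$. Consider an end $v$ of $e$ and a coarse shape $u$
such that $|u|\le D+k\theta$ and $u_i\ge(2k+1)\theta$ for some $i\in Q$.
Let $Z(v,u)$ be the set of points $z$ that are good for $v$ and have
$u(v,z)=u$. Let $\bar u$ be $u$ with its entries in $Q$ replaced by
zero. We use domination for $\bar u$ and $Q$, with all signs equal to
$1$. The shape $\bar u^+$ is coarse, and
\[
  |\bar u^+|\le D+k\theta-(2k+1)\theta+k\theta=D-\theta .
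\]
The points of $Y$ that are dominated by a point of $Z(v,u)$ form a union
of $\bar u^+$-cylinders. Let $U(e,\tau,\sigma)$ be the union of these
sets over all such $v$ and $u$. It is thick.

Call a point \emph{extreme} if one of its words ends in $r/2$ digits $0$
or in $r/2$ digits $b-1$. Each word of a random point is uniform, so by
\eqref{eq:small} there are at most $2kb^{-r/2}|Y|\le\delta\xi$ extreme
points.

Take a star of the frame with edge $e$ and type $\tau$, whose point $y$
lies in $U(e,\tau,\sigma)$ and is not extreme. We claim that it has
$\sigma$-arms in at most $2\ell$ classes. Let $z\in Z(v,u)$ dominate
$y$. Form the tuple that has the word $z_i$ for $i\in Q$ and the word
$y_i$ otherwise, and let $P$ be its probe at $v$. This tuple shares its
prefixes of shape $u$ with $z$, so $P$ lies in the box $B_0$ given by
\eqref{eq:onebox}.

Suppose the star has a $\sigma$-arm $x$ in a class $i$ with
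$u_i\le r/2$. Classes in $S_\tau$ carry no arms, so $i\notin Q$. Let
$P'$ be obtained from $P$ by giving it the offset of $x$ in the
dimension of $x$. The cells $P'$ and $x$ agree in all the dimensions
that are not free. In a free dimension, $P'$ has the same sector as $x$
and a larger word or address. By \eqref{eq:long}, $P'$ lies in the box
of $x$.

Since $y$ is not extreme, the words just before and just after $y_i$
share its first $r/2$ digits. By \eqref{eq:onebox}, replacing $y_i$ by
either of them leaves the probe in $B_0$. So $B_0$ also contains $P'$,
and it is the box of $x$. But $B_0$ contains $P$, which has the
coordinate of the center in the dimension of $x$. This is a
contradiction. Thus $\sigma$-arms occur only in classes with $u_i>r/2$.
There are at most $2\ell$ such classes, because
$|u|\le D+k\theta\le(2\ell+1)r/2$. This proves the claim.

Let $U(e,\tau)=\bigcap_\sigma U(e,\tau,\sigma)$. A star of the frame
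with edge $e$ and type $\tau$, whose point lies in $U(e,\tau)$ and is
not extreme, has linked arms in at most $2\ell C$ classes.

\medskip\noindent\emph{Step 3: the sets $U(e,\tau)$ are almost all of $Y$.}
Choose an edge $e=vv'$, a type $\tau$ and a point $z$ independently and
uniformly. When $z$ is not good for a vertex, define the corresponding
block $j(\cdot,z)$ arbitrarily. Consider four events.
\begin{enumerate}
\item The point $z$ is not good for some end of $e$. By Step~1, this has
  probability at most $2\delta$.
\item The point $z$ is good for some end of $e$ whose deep classes are
  all missed by $S_\tau$. By \eqref{eq:miss}, this has probability at
  most $2\delta$.
\item For some $\sigma$ and some set $Z$ considered in Step~2 for
  $(e,\tau,\sigma)$, the point $z$ lies in $Z$ and is dominated by no
  point of $Z$. There are at most $2CT\le\Gamma$ choices. By
  Lemma~\ref{lem:dom} and \eqref{eq:small}, this has probability at most
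  $\delta$.
\item For some $\sigma$, both $j(v,z)$ and $j(v',z)$ belong to
  $J(e,\sigma)$.
\end{enumerate}
To bound the last event, fix $z$ and give each vertex the label of its
block. If the event holds and each end of $e$ has the color of its own
block, then this labeling satisfies $e$. That accounts for at most
$\delta|E|$ edges. Otherwise the block of one end has the color of the
other end. The neighbors of a vertex have distinct colors, so this
accounts for at most $|V|\le2\delta|E|$ edges. The fourth event
therefore has probability at most $3\delta$.

Suppose that none of the events occurs, and take any $\sigma$. Some end
of $e$, say $v$, has $j(v,z)\notin J(e,\sigma)$. A deep class of $(v,z)$
lies in $S_\tau$, and hence in $F(e,\tau,\sigma)$. So $Z(v,u(v,z))$ is
one of the sets of Step~2. It contains $z$, and therefore a point that
dominates $z$. Thus $z\in U(e,\tau,\sigma)$ for every $\sigma$. We
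conclude that the mean of $|Y\setminus U(e,\tau)|$ over $e$ and $\tau$
is at most $8\delta|Y|$.

\medskip\noindent\emph{Step 4: counting the stars.}
For given $e$, $\tau$ and $g$, the frame contains at most one sheet,
since \eqref{eq:sector} determines $\mu$. Apply Lemma~\ref{lem:sample}
to $U(e,\tau)$ and to $Y$. The number of stars of this sheet whose point
is extreme or lies outside $U(e,\tau)$ is at most
$b^{-\eta}|Y\setminus U(e,\tau)|+3\delta\xi$. By Step~3, the frame has
at most $11\delta\xi\,|E|\,h^ws^C$ such stars. By the choice of
$\Lambda$, the number of frames is
$R(\Lambda+s^C)^{k+k'}\le2R\Lambda^{k+k'}$. The lemma follows.
\end{proof}

We can now state what the reduction achieves.

\begin{theorem}
\label{th:stars}
There is an absolute constant $c\in(0,1]$ with the following property.
Fix $\varepsilon\in(0,\frac12]$ and integers $d\ge\varepsilon^{-1/c}$
and $s\ge2$. Given a $d$-dimensional array containing $N$ disjoint stars
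with $t$ arms each, where $(2-\varepsilon)d\le t\le2d$, it is NP-hard to
distinguish a case in which (a) holds from a case in which (b) holds,
whenever the two exclude each other. More precisely, a polynomial
reduction maps positive instances of Label Cover to arrays with
property (a), and negative instances to arrays with property (b).
\begin{enumerate}
\item[(a)] Some partition has at most $(1+\varepsilon+t/s)N$ boxes, each
  containing either one center and no arm, or no center and at most $s$
  arms.
\item[(b)] For every $n$, every partition into $n$ boxes has at most
  $n+\varepsilon dN$ detached arms.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction is deterministic and takes polynomial time.
Lemma~\ref{lem:yes} gives (a). Property (b) is trivial for $n>2dN$. For
$n\le2dN$, at most $n$ detached arms are neither oblique, foreign nor
linked, and we count the others.

By \eqref{eq:N}, Lemmas~\ref{lem:foreign} and~\ref{lem:linked} exclude
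at most $23\,\delta\,n_{\rm sh}\,\xi\le24\delta N$ stars. These have at
most $48\delta dN$ arms. A star has at most $2p$ arms in a class. With
Lemma~\ref{lem:oblique}, each remaining star has at most
\[
  2k+2p\,(4\ell+2\ell C)\le2k+(8+4C)\,d/K\le14\delta d
\]
oblique, foreign or linked arms. Here we used $p\ell\le d/K$,
$k\le\delta d$ and $C/K\le\delta$. The total is at most
$62\delta dN\le\varepsilon dN$.
\end{proof}

\section{Approximation Thresholds}
\label{sec:thresholds}

We apply Theorem~\ref{th:stars} with $\varepsilon=d^{-c}$. Cells outside
the stars have load zero, and arms have load one. Only $s$ and the load
of the centers change from one result to the next. The constants hidden
in the $O$ notation are absolute.

\begin{theorem}
\label{th:load}
For every sufficiently large fixed $d$, given a $d$-dimensional $0/1$
array and an integer $m$, it is NP-hard to distinguish
$\maxload^*(m)\le2$ from $\maxload^*(m)\ge d-2d^{1-c}$. In particular,
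approximating $\maxload^*(m)$ within a factor less than $d/2-d^{1-c}$ is
NP-hard.
\end{theorem}

\begin{proof}
Take $s=2$, give the centers load one, and let
$m=\lfloor(1+\varepsilon+t/2)N\rfloor$. In case (a), we have
$\maxload^*(m)\le2$. In case (b), a partition into at most $m$ boxes has
a star with at most $1+\varepsilon+t/2+\varepsilon d$ detached arms. The
box of its center has load at least
$t/2-\varepsilon-\varepsilon d\ge(1-2\varepsilon)d$.
\end{proof}

The load $2$ cannot be lowered. A $0/1$ array has a partition of maximum
load $1$ exactly when it has at most $m$ ones, since any two cells can
be separated by a cut.

\begin{theorem}
\label{th:count}
For every sufficiently large fixed $d$, approximating $m^*(L)$ within a
factor less than $2d-6d^{1-c}$ is NP-hard.
\end{theorem}

\begin{proof}
Take $L=s=\lceil2d/\varepsilon\rceil$ and give the centers load $s$. In
case (a), we have $m^*(L)\le(1+2\varepsilon)N$. A partition of maximum
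load $L$ detaches every arm. In case (b) it therefore has at least
$(t-\varepsilon d)N\ge2(1-\varepsilon)dN$ boxes. The ratio of the two
bounds is at least $2(1-3\varepsilon)d$.
\end{proof}

Intermediate values of $s$ give the whole tradeoff.

\begin{theorem}
\label{th:tradeoff}
For every sufficiently large fixed $d$ and every integer
$1\le\alpha<2d$, given an array and integers $m$ and $L$, it is NP-hard
to distinguish
\[
  \maxload^*(m)\le L\qquad\text{from}\qquad
  \maxload^*(\alpha m)\ge(1-5d^{-c})\,\rho_d(\alpha)\,L ,
\]
provided that $(1-5d^{-c})\rho_d(\alpha)>1$. Without this proviso,
unless P $=$ NP, no polynomial algorithm always returns at most
$\alpha m$ boxes of load less than
$(1-5d^{-c})\rho_d(\alpha)\maxload^*(m)$.
\end{theorem}

\begin{proof}
Let $s^*=4d\alpha/(2d-\alpha)$ and $L=s=\lfloor s^*\rfloor$. Since
$2\alpha$ is an integer, $s\ge2\alpha$. Give the centers load $s$, and
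let $m=\lfloor(1+\varepsilon+t/s)N\rfloor$. In case (a), we have
$\maxload^*(m)\le s$.

In case (b), a partition into at most $\alpha m$ boxes has a star that
keeps at least
\[
  t-\alpha(1+\varepsilon+t/s)-\varepsilon d
  \ge2d-\alpha-2d\alpha/s-4\varepsilon d
\]
arms in the box of its center. The load of this box, divided by $s$, is
at least
\[
  1+\frac{2d-\alpha}{s}-\frac{2d\alpha}{s^2}-\frac{4\varepsilon d}{s}
  =\rho_d(\alpha)-2d\alpha\Bigl(\frac1s-\frac1{s^*}\Bigr)^2
  -\frac{4\varepsilon d}{s}.
\]
The difference $1/s-1/s^*$ is non-negative. It is at most
$1/(2\alpha)-1/s^*=1/(4d)$, and at most $1/s^2\le1/(4\alpha^2)$. So the
two subtracted terms sum to at most
$1/(8\alpha)+2\varepsilon d/\alpha$. Since
$\rho_d(\alpha)\ge d/(2\alpha)$ and $\varepsilon\ge1/d$, this is at most
$5\varepsilon\rho_d(\alpha)$. This proves the first statement, and the
second one under the proviso. If the proviso fails, the second statement
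follows by considering an array with a single non-zero entry.
\end{proof}

These bounds should be compared with Theorems~\ref{th:slice}
and~\ref{th:merge}. Unless P $=$ NP, the best polynomial-time ratios are
$(\frac12+o(1))d$ for the load, $(2+o(1))d$ for the number of boxes, and
$(1+o(1))\rho_d(\alpha)$ for the load with $\alpha m$ boxes. The last
estimate is uniform over the integers $1\le\alpha<2d$. In particular, a
guarantee on the load that is independent of $d$ requires $\Omega(d)$
times as many processors.

\section{Conclusion}
\label{sec:ccl}

Assuming P $\ne$ NP, we determined up to lower order terms how well a
load array of large fixed dimension can be partitioned into boxes in
polynomial time. The deterioration with the dimension that was
anticipated in~\cite{Saule11} affects every polynomial algorithm, and
jagged partitions already have the best leading term. The lower bounds
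apply in particular to the optimal hierarchical partition and to the
optimal partition for any fixed recursive pattern, since both can be
computed in polynomial time for fixed $d$. These richer classes may
still be much better on particular instances, as the experiments
of~\cite{Saule11} indicate in the plane.

Several questions remain. Our exponent $c$ is small, and it would be
interesting to know whether the threshold for the load is $d/2+O(1)$.
The reduction needs many dimensions, so different ideas seem necessary
for $d=3$, and for the complexity of planar $0/1$ arrays raised
in~\cite{Ghosal20}. Finally, our arrays are sparse and highly irregular.
The best ratio for arrays whose entries are within a fixed factor of
each other, which is the setting of the analyses in~\cite{Saule11}, is
not settled by this work.

\end{document}
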